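# How Much Score Does a Query Spread? Sharp Dimension Bounds for Manifold Ranking

Claude

*Autonomous unpublished manuscript*

Manifold ranking (MR) spreads score from a query over a weighted $k$-NN graph on $n$ images. Unlike PageRank, it does not conserve the total score, yet the analysis of its local search algorithm takes this total to be $O(1)$. In this article, we ask how large the total can be, and show that the dimension of the data decides the answer. For any finite set in $\mathbb R^d$ or on a fixed compact $d$-dimensional submanifold, with $d\ge2$, and for any positive nonincreasing kernel, the total is $O(k(1-\alpha)^{-d/4})$, where $\alpha$ is the spreading parameter. No sampling assumption is needed, and the exponent $d/4$ is optimal for $k\ge2$. In unrestricted dimension, the total can be polynomial in $n$ even when degrees are bounded. Consequently, for fixed $k$ and $\alpha$, all MR scores on a fixed manifold can be computed deterministically to error $\epsilon$ in $O(1/\epsilon)$ time. In unrestricted dimension, with $k=5$ and $\alpha=0.99$, even a randomized algorithm needs $\Omega(\epsilon^{-1.47})$ adjacency-list probes for one score.

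Additional Key Words and Phrases: Manifold ranking, nearest neighbour graphs, local algorithms, intrinsic dimension

## 1 INTRODUCTION

Manifold ranking [20] retrieves images by spreading score from the query along the edges of a nearest neighbour graph. It is motivated by the belief that image features lie on a manifold of low dimension. However, the running-time analyses of MR algorithms [9, 10] make no use of this belief.

### 1.1 The Total Score

Lin, Wei, and Wong [10] proposed two index-free algorithms, *MCMR* and *MCMR+*. Both depend on the *total score*
$$\Sigma_q=\sum_v x_q(v),$$
where $x_q(v)$ is the MR score of image $v$ for query $q$. This is the expected scalar carried by one weighted walk of *MCMR*. It also bounds the work of *Local Search*, the deterministic component of *MCMR+*. The proof of Lemma 2 in [10] asserts that symmetric normalization gives $\Sigma_q=O(1)$. But symmetric normalization controls the sum of the *squares* of the scores, which gives only $\Sigma_q\le\sqrt n$.

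*Question.* How large can $\Sigma_q$ be, and does it help that the data lie on a manifold?

### 1.2 Why Low Dimension Is Not Obviously Enough

Two simple arguments suggest themselves, and both fail in the plane. The first bounds $\Sigma_q$ by the square root of the largest ratio of weighted degrees. With the heat kernel, this ratio is unbounded.

The second counts the nodes within a given number of hops. Consider the points $2^{-j}(i+\frac12,1)$ with $0\le i<2^j$ and $0\le j\le h$. Each point with $j<h$ has the two points just below it as its nearest neighbours. The 2-NN graph therefore contains a complete binary tree and grows exponentially.

Thus, a proof must use the link between the weights and the geometry.

### 1.3 Our Results

Write $L=1/(1-\alpha)$. For graphs of maximum degree $b+1$, with $b\ge2$, write $\kappa=\operatorname{arccosh}(1/\alpha)/\ln b$. Our contributions are as follows.

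- On a fixed manifold of dimension $d\ge2$, we prove $\Sigma_q=O(kL^{d/4})$ for every point set and every positive nonincreasing kernel (Theorems 1 and 2). For fixed $d,k\ge2$, the worst case over at most $n$ points in $\mathbb R^d$ is $\Theta(\min\{\sqrt n,L^{d/4}\})$, and the heat kernel attains it (Theorem 3).
- On such data, random walks are unnecessary. A deterministic algorithm certifies the exact top-$K$ set, provided that the $K$th and $(K+1)$th scores differ. For fixed $k$ and $\alpha$, its time is $O(K(1/\eta+\log(1/\tau)))$, where $\tau$ is the $K$th score and $\eta\tau$ is the gap below it (Theorem 4).
- In unrestricted dimension, for $2\le k\le b$, the worst-case total is $\Theta(n^{1/2-\kappa})$ when $\alpha>2\sqrt b/(b+1)$ (Theorem 5). In that range, Lemma 2 of [10] fails. We also prove lower bounds for all algorithms that access the graph through adjacency lists (Theorem 6).

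Table 1. Worst-Case Bounds for $k=5$ and $\alpha=0.99$

| | Fixed manifold | Any dimension, degree at most 6 |
|---|---|---|
| Total score | $O(1)$ | $\Theta(n^{0.41\ldots})$ |
| *Local Search* with threshold $t$ | $O(1/t)$ | $\Omega(t^{-1.69})$ |
| Scores to error $\epsilon$, deterministic | $O(1/\epsilon)$ | $\Omega(\epsilon^{-5.66})$ |
| Scores to error $\epsilon$, randomized | $O(1/\epsilon)$ | $\Omega(\epsilon^{-1.47})$ |

Section 2 gives the preliminaries and Section 3 discusses related work. Sections 4, 5, and 6 prove the three groups of results, and Section 7 concludes.

## 2 PRELIMINARIES

Let $V\subset\mathbb R^D$ consist of $n>k$ distinct points. Each point *picks* its $k$ nearest other points, with ties broken arbitrarily. The $k$-NN graph joins $u$ and $v$ if either picks the other. An edge $e=uv$ has length $\ell_e=\|u-v\|$ and weight $A_{uv}=\varphi(\ell_e)$, where the kernel $\varphi$ is positive and nonincreasing. The *heat kernel* is $\varphi(\ell)=\exp(-\ell^2/2\sigma^2)$.

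Let $c_v=\sum_uA_{uv}$, $C=\operatorname{diag}(c_v)$, and $W=C^{-1/2}AC^{-1/2}$. For $0<\alpha<1$, put
$$M=(1-\alpha)(I-\alpha W)^{-1},\qquad x_q=M\mathbf 1_q,\qquad \Sigma=\max_q\Sigma_q .$$
Since $M$ is symmetric and nonnegative,
$$\Sigma=\|M\|_{1\to1}=\|M\|_{\infty\to\infty}\ge\|M\|_{2\to2}=1.$$

As in [10], the graph is given. A *probe* of $v$ returns its neighbours $u$, together with $A_{vu}$ and $W_{vu}$. Arithmetic has unit cost.

*Definition 1 (Regular Set).* Let $d\ge2$ be an integer. A set $\mathcal M\subseteq\mathbb R^D$ is *$(d,\Lambda)$-regular* if there is a Borel measure $\mu$ such that every $y\in\mathcal M$ satisfies the following.

1. Open balls satisfy $\mu(B(y,r))\le\Lambda r^d$ for all $r>0$, and $\mu(B(y,r))\ge r^d$ for $0<r\le\operatorname{diam}\mathcal M$.
2. The unit vectors from $y$ to the other points of $\mathcal M$ can be partitioned into at most $\Lambda$ *direction classes* of diameter at most $1/2$.

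The space $\mathbb R^d$ is $(d,9^d)$-regular. A compact $d$-dimensional $C^1$ submanifold is $(d,\Lambda)$-regular for some $\Lambda$ depending on the submanifold: take a multiple of its surface measure, and note that $9^D$ classes always suffice. Rescaling preserves $d$ and $\Lambda$.

We use the walk with transition matrix $P=C^{-1}A$. Stop it with probability $1-\alpha$ before each step, and let $\pi(u,v)$ be the probability that it ends at $v$ when started at $u$. Put $\lambda=L-1$ and
$$Q(f,f')=\sum_vc_vf_vf'_v+\lambda\sum_{uv\in E}A_{uv}(f_u-f_v)(f'_u-f'_v).$$
The next lemma collects standard facts.

**Lemma 1.** *Fix $q$ and let $g_v=\pi(v,q)$.*

*(a) $\pi(q,v)=c_vg_v/c_q$, and $x_q(v)=\sqrt{c_q/c_v}\,\pi(q,v)=\sqrt{c_v/c_q}\,g_v$.*

*(b) $1/L\le g_q\le1$, and $g_v=g_q\,\mathbb E_v[\alpha^\zeta]$, where $\zeta$ is the hitting time of $q$ for the unstopped walk.*

*(c) $Q(g,f)=c_qf_q$ for all $f$. The minimum of $Q(f,f)$ subject to $f_q=1$ is $c_q/g_q$, attained at $g/g_q$.*

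*Proof.* Part (a) follows from reversibility and $W=C^{1/2}PC^{-1/2}$. For (b), the walk stops immediately with probability $1/L$, and the Markov property gives the formula. For (c), take the inner product of $g-\alpha Pg=(1-\alpha)\mathbf 1_q$ with $Cf$ and divide by $1-\alpha$. The minimum follows from the Cauchy–Schwarz inequality for $Q$. □

Let $X$ be the endpoint of the stopped walk from $q$. By part (a),
$$\Sigma_q=\mathbb E\sqrt{c_q/c_X}. \tag{1}$$

## 3 RELATED WORK

**Manifold ranking algorithms.** *Mogul-E* [9] is exact, uses an index, and takes $O(n^2)$ time. For fixed $k$ and $\alpha$, the bounds stated in [10] are $O(\log n/\mathrm{gap}^2)$ for *MCMR* and $O(2^Tn\log n)$ for *MCMR+*, where $T$ is the number of iterations. Both are randomized. On regular sets, Theorem 4 is deterministic, does not involve $n$, and is linear in the inverse gap.

**Local PageRank.** The push operation comes from local PageRank computation [2]. Recent work improves its dependence on $\alpha$ for degree-normalized error [5, 19]. For $\ell_\infty$ error on directed graphs, the query complexity of PageRank is $\Theta(\epsilon^{-2})$ [18]. These results concern vectors of total mass one, so our question does not arise for them.

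**Nearest neighbour graphs.** Analyses such as [4, 17] assume random samples and growing $k$. For arbitrary point sets, the closest result we know is that of Eppstein, Paterson, and Yao [7]: in the plane, a component of the 1-NN graph has size polynomial in its depth. Section 1.2 shows that this fails for $k=2$. Our Lemma 2 uses the classical cone and ball-overlap arguments [12, 15].

**Schrödinger semigroups.** The closest analytic result concerns a nonnegative operator $H$ on a subset of $\mathbb R^d$ whose heat kernel has Gaussian upper bounds. Improving on Simon [14] and Ouhabaz [13], Vogt [16] proved $\|\exp(-tH)\|_{\infty\to\infty}=O((1+t)^{d/4})$. Thus, the exponent $d/4$ has a continuous precedent. That proof uses polynomial volume growth, which $k$-NN graphs lack. Our test function is a truncated form of the exponential weights used there and by Agmon [1].

## 4 THE TOTAL SCORE ON A MANIFOLD

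### 4.1 Overview

By Equation (1), we must show that the walk rarely ends at a node of much smaller weighted degree than $q$. Fix a weight $w$, and call an edge *light* if its weight is at most $w$ and *heavy* otherwise. Since the kernel is monotone, $w$ selects one length scale: heavy edges are short and light edges are long.

**Challenge.** Short edges may be arbitrarily numerous. Long edges are few, but they may be arbitrarily long, which defeats the usual exponential weights. We handle both with a test function that measures $g$ in a weighted $\ell_2$ norm below a barrier and in $\ell_1$ above it.

### 4.2 Counting Long Edges

In Sections 4.2 and 4.3, $V$ lies in a $(d,\Lambda)$-regular set, and $|v|$ denotes $\|v-q\|$.

**Lemma 2.** *For $T\ge1$, let $E_T$ be the set of edges of length at least 1 that have an endpoint $v$ with $|v|\le T$. Then*
$$\sum_{e\in E_T}\min(\ell_e,T)^2\le6^d\Lambda k^2T^d .$$
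*Moreover, every node has at most $k(\Lambda+1)$ neighbours.*

*Proof.* Let $\beta_u$ be the distance from $u$ to its $k$th nearest neighbour. The open ball $B(u,\beta_u)$ contains at most $k$ nodes, including $u$. Assign each $e\in E_T$ to an endpoint $u$ that picks the other, and call $u$ its *owner*. An owner has at most $k$ edges, and satisfies $\beta_u\ge\ell_e\ge1$ and $\beta_u\ge|u|-T$.

First consider the owners with $|u|\le2T$. The balls $B(u,\min(\beta_u,T)/2)$ lie in $B(q,5T/2)$. If several of them share a point, then all their centres lie in $B(u,\beta_u)$, where $u$ is the centre with the largest $\beta_u$. Hence no point is covered more than $k$ times. Comparing measures and using $d\ge2$ gives
$$\sum_u\min(\beta_u,T)^2\le\sum_u\min(\beta_u,T)^d\le k\Lambda(5T)^d .$$

Next consider the owners with $|u|>2T$. If $u$ and $u'$ are in the same direction class at $q$ and $|u'|\le|u|$, then
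$$\|u-u'\|\le(|u|-|u'|)+|u'|/2=|u|-|u'|/2. \tag{2}$$
This is less than $|u|-T\le\beta_u$. Taking $u$ farthest in its class shows that each class contains at most $k$ such owners. Their values of $\min(\beta_u,T)^2$ therefore sum to at most $k\Lambda T^2\le k\Lambda T^d$. Adding the two cases and multiplying by $k$ proves the first claim.

Finally, a node $u$ that picks $q$ has $\beta_u\ge|u|$. By (2), each class contains at most $k$ such nodes. Since $q$ is arbitrary, the degree bound follows. □

### 4.3 The Upper Bound

Put $\Gamma=3\cdot12^d\,d!\,\Lambda k^2$.

**Theorem 1.** *Let $V$ be a finite subset of a $(d,\Lambda)$-regular set, with any positive nonincreasing kernel. For every query $q$ and every $0<s\le1$,*
$$\Pr\left[\frac{c_q}{c_X}\ge\frac{\Gamma L^{d/2}}{s}\right]\le6s\left(1+\ln\frac1s\right)^d .$$

*Proof.* Scale the weights so that $c_q=1$. Put $R=\sqrt L$, $a=1+\ln(1/s)$, and $w=s/(\Gamma R^d)$. By Lemma 1(a), the probability in question is $\sum_{v:\,c_v\le w}c_vg_v$.

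If there is no light edge, this sum is empty. Otherwise, rescale lengths so that the shortest light edge has length 1. By monotonicity, every heavy edge has length less than 1. Define
$$\psi_v=\frac1s\exp\left(-\frac{|v|}{2R}\right),\qquad\bar\psi_v=\min(1,\psi_v),\qquad f_v=\min\left(1,\frac{g_v}{\psi_v}\right).$$
Let $u(e)$ be an endpoint of $e$ nearest to $q$, and put
$$J=\sum_vc_vg_vf_v,\qquad H=\sum_{e\text{ light}}\bar\psi_{u(e)}\min(\ell_e,R)^2 .$$
Since $f_q\le s$ and $\lambda\le R^2$, Lemma 1(c) gives
$$J\le s+R^2\sum_{uv\in E}A_{uv}\big[(g_u-g_v)(f_v-f_u)\big]_+ . \tag{3}$$

*Step 1: one edge.* Suppose that $e=uv$ contributes to (3), and name its ends so that $g_u>g_v$ and $f_u<f_v$. Then $f_u<1$, so $f_u=g_u/\psi_u$ and $g_u\le\bar\psi_u$. Put $\rho=\psi_u/\psi_v$.

From $g_u/\psi_u<f_v\le g_v/\psi_v$ we get $g_v>g_u/\rho$. In particular, $\rho>1$, so $u=u(e)$. Also, $f_v\le g_u/\psi_v=\rho f_u$. Since $\ln\rho\le\ell_e/(2R)$,
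$$(g_u-g_v)(f_v-f_u)\le g_uf_v\left(1-\frac1\rho\right)^2\le g_uf_v\min\left(1,\frac{\ell_e}{2R}\right)^2. \tag{4}$$

*Step 2: all edges.* If $e$ is heavy, then $\ell_e<1$, so $\rho<2$ and $f_v\le2f_u$. By (4), its contribution to (3) is at most $A_{uv}g_uf_u/2$. The heavy edges therefore contribute at most $J/2$.

If $e$ is light, use $A_{uv}\le w$, $g_u\le\bar\psi_u$, and $f_v\le1$ in (4). The light edges contribute at most $wH$. Hence
$$J\le2s+2wH .$$

*Step 3: nodes of small weighted degree.* Let $c_v\le w$. If $f_v=1$, then $c_vg_v$ is a term of $J$. Otherwise, $c_vg_v\le w\bar\psi_v$. In that case choose any edge at $v$. It is light, and its term in $H$ is at least $\bar\psi_v$. Each edge is chosen at most twice, so
$$\sum_{v:\,c_v\le w}c_vg_v\le J+2wH\le2s+4wH. \tag{5}$$

*Step 4: bounding $H$.* We have
$$\bar\psi_v=\int_0^\infty\exp(-y)\,\mathbf 1\big[\,|v|\le2R(a-1+y)\,\big]\,dy .$$
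Apply Lemma 2 inside the integral, with $T=2R(a+y)\ge R$. Since $a+y\le a(1+y)$ and $\int_0^\infty\exp(-y)(1+y)^d\,dy\le3\,d!$, we obtain $H\le\Gamma R^da^d$. Thus $wH\le sa^d$, and (5) is at most $6sa^d$. □

**Theorem 2.** *Under the assumptions of Theorem 1, for every $0<\gamma<1$,*
$$\mathbb E\big[(c_q/c_X)^\gamma\big]\le\left(1+\frac{18\,d!}{(1-\gamma)^{d+1}}\right)\Gamma^\gamma L^{\gamma d/2}.$$
*In particular, $\Sigma\le C_d\sqrt\Lambda\,k\,(1-\alpha)^{-d/4}$, where $C_d$ depends only on $d$.*

*Proof.* Let $Y=c_q/(c_X\Gamma L^{d/2})$. Theorem 1 with $s=\exp(-z)$ gives
$$\mathbb E[Y^\gamma]\le1+\int_0^\infty\gamma\exp(\gamma z)\Pr[\ln Y\ge z]\,dz\le1+6\int_0^\infty\exp(-(1-\gamma)z)(1+z)^d\,dz .$$
The last integral is at most $3\,d!/(1-\gamma)^{d+1}$. For the final claim, take $\gamma=1/2$ and use (1). □

For general $\gamma$, Theorem 2 bounds the row sums of $M$ when $W$ is replaced by $C^{\gamma-1}AC^{-\gamma}$. The proofs also apply to every subgraph of the $k$-NN graph once isolated nodes are removed. This includes the mutual $k$-NN graph.

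### 4.4 Optimality

**Theorem 3.** *Fix $d,k\ge2$ and $0<\gamma<1$. For every sufficiently large integer $m$ and every $L\ge m^2$, there are a set of $O(m^d)$ points in $\mathbb R^d$, a heat kernel, and a query $q$ such that $\mathbb E[(c_q/c_X)^\gamma]=\Omega(m^{\gamma d})$.*

*Proof.* We build a grid whose weights decay away from one heavy edge at the query. Let $\delta>0$ be a small constant, chosen below, and assume $\delta m\ge1$. Until $\delta$ is chosen, implied constants depend only on $d$.

*Step 1: the points.* Let $Z$ consist of the points of $\{0,\dots,2m\}^d$ with at most one odd coordinate, and let $q=0$. Let $E_0$ be the set of pairs at distance 1. Each such pair contains a point with one odd coordinate, and that point has exactly two points of $Z$ at distance 1. All other pairs are at distance at least $\sqrt2$.

Move each $z$ to $z+\sigma^2\xi(z)$, where
$$\xi(z)=(d-1)\ln(1+|z|)\,z\quad(z\ne0),\qquad\xi(0)=\ln(\delta m)\,\mathbf e_1 .$$
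For small $\sigma$, the $k$-NN graph contains $E_0$. Multiply all heat-kernel weights by $\exp(1/(2\sigma^2))$ and let $\sigma\to0$. The weights outside $E_0$ tend to zero. The weight of $\{z,z+\mathbf e_i\}\in E_0$ tends to $\exp(\xi_i(z)-\xi_i(z+\mathbf e_i))$. Except on the edge $\{0,\mathbf e_1\}$,
$$\frac{\xi_i(z+\mathbf e_i)-\xi_i(z)}{d-1}=\ln(1+|z+\mathbf e_i|)+z_i\ln\frac{1+|z+\mathbf e_i|}{1+|z|},$$
and the last term lies in $[0,1]$. The limit weights are therefore $\Theta((1+|z|)^{1-d})$, except that $\{0,\mathbf e_1\}$ has weight $\Theta(\delta m)$. All limit degrees are positive, so by continuity it suffices to treat the limit graph.

*Step 2: an inequality at $q$.* We use the method of random paths [11]. Choose $y$ uniformly in $[m,2m]^d$. Follow the points $2\lfloor sy/2\rfloor$ for $0\le s\le1$, joining consecutive ones through their midpoints. Almost surely, this is a path in $E_0$ from $q$ with $O(m)$ edges.

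The path stays within distance $O(1)$ of the segment $[0,y]$, whose direction has bounded density. So it uses a given edge $e$ at $z$ with probability $O((1+|z|)^{1-d})=O(A_e)$. It ends at a given node $v$ with probability $O(m^{-d})=O(c_v/m)$.

For any $f$, the Cauchy–Schwarz inequality gives
$$f_q^2\le2f_{\rm end}^2+O(m)\sum_{uv\in\text{path}}(f_u-f_v)^2 .$$
Taking expectations and using $\lambda\ge m^2/2$, we obtain $f_q^2\le O(1/m)\,Q(f,f)$.

*Step 3: the walk escapes.* Take $f=g$. Since $Q(g,g)=c_qg_q$, we get $g_q/c_q=O(1/m)$. The set $N=\{v:|v|\le\delta m\}$ has $\sum_{v\in N}c_v=O(\delta m)$. By Lemma 1(a) and (b),
$$\Pr[X\in N]\le\frac{g_q}{c_q}\sum_{v\in N}c_v=O(\delta).$$
Choose $\delta$ so that this is at most $1/2$. Every $v\notin N$ has $c_q/c_v=\Omega((\delta m)^d)$, which proves the theorem. □

Take $\gamma=1/2$ and $m=\Theta(\min\{n^{1/d},\sqrt L\})$. Together with Theorem 2 and $1\le\Sigma\le\sqrt n$, this shows that the worst case over at most $n$ points in $\mathbb R^d$, for fixed $d,k\ge2$, is
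$$\Sigma=\Theta\big(\min\{\sqrt n,\ (1-\alpha)^{-d/4}\}\big).$$

## 5 DETERMINISTIC TOP-$K$ SEARCH

### 5.1 Overview

*Local Search* keeps a reserve vector $p$ and a residue vector $r$. A *push* at $v$ does the following, where $\rho$ is the current value of $r(v)$. It sets $r(v)$ to zero, adds $\rho/L$ to $p(v)$, and adds $\alpha W_{uv}\rho$ to $r(u)$ for each neighbour $u$. Starting from $p=0$ and $r=\mathbf 1_q$, pushes preserve the invariant of [10],
$$x_q=p+Mr. \tag{6}$$

*MCMR+* estimates $Mr$ by random walks. Theorem 2 lets us bound it instead. Algorithm 1 keeps the pushes and the halving schedule of *MCMR+*, and replaces its sampling phase by a stopping test.

The algorithm needs a number $S\ge\Sigma$. Theorem 2 supplies one value that is valid for *every* database on a given regular set. Insertions and deletions within that set therefore never require $S$ to be recomputed. Below, $p_{(i)}$ denotes the $i$th largest entry of $p$.

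**ALGORITHM 1:** Certified Local Search

```
Input: query q, number of answers K < n, bound S ≥ Σ
Output: the exact top-K set
1: p ← 0; r ← 1_q; t ← 1
2: repeat
3:     t ← t/2
4:     while some v has r(v) > t do push at v
5: until p_(K) > p_(K+1) + S·t
6: return the K nodes with the largest reserves
```

### 5.2 Correctness and Time Complexity

**Theorem 4.** *Let $\Delta$ be the maximum degree, and let $S\ge\Sigma$.*

*(a) For $0<\epsilon\le1$, running Line 4 from the initial state with $t=\epsilon/S$ gives $\|x_q-p\|_\infty\le\epsilon$ in $O(\Delta LS^2/\epsilon)$ time.*

*(b) Suppose that the $K$th and $(K+1)$th scores are $\tau>0$ and $(1-\eta)\tau$, with $\eta>0$. Algorithm 1 returns the exact top-$K$ set in time*
$$O\Big(\Delta^2LSK\Big(\frac{LS}{\eta}+\log\frac1\tau\Big)\Big).$$

*On a $(d,\Lambda)$-regular set, with $d,\Lambda,k,\alpha$ fixed and $S$ taken from Theorem 2, these times are $O(1/\epsilon)$ and $O(K(1/\eta+\log(1/\tau)))$.*

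*Proof.* When Line 4 ends, (6) gives $0\le x_q(v)-p(v)\le St$ for all $v$. Each push costs $O(\Delta)$ and adds more than $t/L$ to $\|p\|_1$. Since $\|p\|_1\le S$, part (a) follows.

For (b), call one pass through Lines 3–5 a *phase*. The error bound shows that the output is correct whenever the test succeeds. It also shows that the test succeeds once $2St<\eta\tau$. Every phase that is run therefore has $t\ge\eta\tau/(4S)$.

Call a state *early* if it is the initial state, with threshold $t_0=1$, or the end of a phase with threshold $t_0\ge L\tau$. In an early state, every node pushed so far has $x_q(v)\ge p(v)>t_0/L\ge\tau$. There are fewer than $K$ such nodes, so $r$ has at most $K\Delta$ nonzero entries. By (6),
$$\|x_q-p\|_1\le S\|r\|_1\le SK\Delta t_0 .$$
Hence at most $LSK\Delta\,t_0/t$ pushes occur between this state and the end of a later phase with threshold $t$.

There are $O(1+\log(1/\tau))$ early states, with at most $2LSK\Delta$ pushes between consecutive ones. If the algorithm continues past the last early state, that state has $t_0<2L\tau$. At most $8L^2S^2K\Delta/\eta$ pushes follow it.

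Each phase also scans the touched nodes and runs linear-time selection. In an early state there are at most $K\Delta$ touched nodes. Afterwards there are $O(LSK\Delta^2t_0/t)$, and this sums geometrically over the phases. This proves (b). The last claim follows from Lemma 2 and Theorem 2. □

## 6 HIGH-DIMENSIONAL DATA

We now show that the dimension assumption cannot be dropped. Fix $\alpha$ and integers $2\le k\le b$. Implied constants in this section may depend on them. Let $\mathcal G$ be the class of heat-kernel $k$-NN graphs, in any dimension, with maximum degree at most $b+1$. Put $\theta=\operatorname{arccosh}(1/\alpha)$, so that $\exp(-\theta)=b^{-\kappa}$. Note that $\kappa<1/2$ exactly when $\alpha>2\sqrt b/(b+1)$.

### 6.1 The Hard Instances

Let $m=b^h$ and $y\in\{0,1\}^m$. Take the complete $b$-ary tree of height $h$ with root $q$. Give weight $b^{-j}$ to each edge between depths $j-1$ and $j$, so that $c_q=1$. Put leaf $i$ in a clique with $k$ new nodes, and give the edges of this clique weight $(1+y_i)/(4km)$. Call the result $G_h(y)$. It has $\Theta(m)$ nodes.

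**Lemma 3.** *Up to a common factor in the weights, $G_h(y)\in\mathcal G$. Every tree node $v$ at depth $j$ has $g_v=\Omega(b^{-\kappa j})$, uniformly in $h$ and $y$.*

*Proof.* Let $s_e=1+\ln(A_e/\min_{e'}A_{e'})$, and let $U$ be large. Using one coordinate for each edge and each node, place $v$ at
$$\sum_{e\ni v}\sqrt{s_e}\,\mathbf e_e+\Big(U-\sum_{e\ni v}s_e\Big)^{1/2}\mathbf e_v .$$
Squared distances are $2U-2s_e$ along edges and $2U$ otherwise. With $\sigma=1$, the heat-kernel weights are proportional to $A_e$.

Every node has degree at least $k$, so it picks only its neighbours in $G_h(y)$. Each tree edge is the unique heaviest edge at its lower end, and each clique edge has an end of degree exactly $k$. So every edge is picked. All degrees are at most $b+1$.

At depths $1,\dots,h-1$, the walk moves up or down with equal probability. For $j<h$, counting only the walks that reach the root before depth $h$ gives
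$$\mathbb E_v[\alpha^\zeta]\ge\frac{\sinh(\theta(h-j))}{\sinh(\theta h)}\ge(1-b^{-2\kappa})\,b^{-\kappa j}.$$
Indeed, the ratio solves $u_j=\frac\alpha2(u_{j-1}+u_{j+1})$ with $u_0=1$ and $u_h=0$. A leaf moves to its parent with probability at least $2/3$, which handles $j=h$. Lemma 1(b) completes the proof. □

### 6.2 The Total Score

**Theorem 5.** *The supremum of $\Sigma$ over graphs in $\mathcal G$ with at most $n$ nodes is $\Theta(n^{1/2-\kappa})$ if $\kappa<1/2$, $\Theta(\log n)$ if $\kappa=1/2$, and $\Theta(1)$ if $\kappa>1/2$.*

*Proof.* In $G_h(0)$, the $b^j$ nodes at depth $j$ have $c_v\ge b^{-j}$. Lemmas 1(a) and 3 give $\Sigma_q=\Omega\big(\sum_{j\le h}b^{(1/2-\kappa)j}\big)$, which yields the three lower bounds.

For the upper bounds, we use the standard Chebyshev argument for the decay of inverses [6]. With $T_i$ the Chebyshev polynomials,
$$(I-\alpha W)^{-1}=\frac1{\sqrt{1-\alpha^2}}\Big(I+2\sum_{i\ge1}b^{-\kappa i}\,T_i(W)\Big),\qquad\|T_i(W)\|_{2\to2}\le1 .$$
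Only the terms with $i\ge j$ reach the nodes at hop distance $j$ from $q$. The scores of these nodes thus have $\ell_2$ norm $O(b^{-\kappa j})$. There are at most $\min(n,2b^j)$ such nodes, so
$$\Sigma_q=O\Big(\sum_{j\ge0}\min(n,b^j)^{1/2}\,b^{-\kappa j}\Big).$$
This gives the three upper bounds. □

### 6.3 Lower Bounds on Query Time

**Theorem 6.** *The following hold in the worst case over $\mathcal G$, as $t,\epsilon\to0$.*

*(a) If $\kappa<1/2$, reducing all residues to at most $t$ takes $\Omega(t^{-2/(1+2\kappa)})$ pushes, in any order.*

*(b) Suppose that the input is accessed only by probes. Estimating $x_q(q)$ to additive error $\epsilon$ takes $\Omega(\epsilon^{-1/(2\kappa)})$ probes deterministically. It takes $\Omega(\epsilon^{-2/(1+4\kappa)})$ probes with success probability $2/3$.*

*Proof.* (a) Use $G_h(0)$ with $h\ge t^{-2}$, and let $N$ be the number of pushes. If $N\ge h$, we are done. Otherwise, all residue stays at depths less than $h$.

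For a tree node $v$ at depth $j$, let $\chi_v=\sqrt{c_v}\cosh(\theta j)$. Then $\alpha(W\chi)_v=\chi_v$ at every depth less than $h$, including the root. So each push preserves $\langle\chi,r\rangle=1$.

We have $\chi_v=O(b^{(\kappa-1/2)j})$, and this bound decreases with $j$. The final residue has $O(N+1)$ nonzero entries. Summing the bound over that many shallowest nodes gives $1\le t\cdot O((N+1)^{1/2+\kappa})$, as required.

(b) We hide many small independent contributions, as in lower bounds for numerical integration [3]. By Lemma 1(c),
$$1/x_q(q)=\min\{Q(f,f):f_q=1\}.$$
Change one bit $y_i$ from 0 to 1. No coefficient of $Q$ decreases, and the weighted degree of leaf $i$ increases by $1/(4m)$. By Lemma 3, the new minimizer has value $\Omega(m^{-\kappa})$ at this leaf. Evaluating the old form at the new minimizer shows that the minimum increases by $\Omega(m^{-1-2\kappa})$.

Since $x_q(q)\ge1/L$, every such change lowers $x_q(q)$ by at least $\delta=c\,m^{-1-2\kappa}$, for a constant $c>0$. One probe depends on at most $b$ bits, and we reveal these to the algorithm. After $m/(2b)$ probes, at least $m/2$ bits remain hidden.

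For a deterministic algorithm, setting all hidden bits to 0 or all to 1 gives two scores that differ by at least $\delta m/2$. The algorithm therefore fails if $\epsilon<\delta m/4$. We can ensure this with $m=\Theta(\epsilon^{-1/(2\kappa)})$.

For a randomized algorithm, draw $y$ uniformly, and condition on the coins and the revealed bits. The assignments of the hidden bits that put $x_q(q)$ in a half-open interval of length $\delta$ form an antichain, as in Erdős's argument [8]. By Sperner's theorem, an antichain in $\{0,1\}^{m'}$ has at most $\binom{m'}{\lfloor m'/2\rfloor}\le2^{m'}/\sqrt{m'}$ elements. The success probability is thus at most $(2\epsilon/\delta+1)\sqrt{2/m}$.

This is less than $2/3$ when $m$ is large and $\epsilon\le\delta\sqrt m/10$. We can ensure both with $m=\Theta(\epsilon^{-2/(1+4\kappa)})$. □

The version of *Local Search* in [10] stops with all residues below $(b+1)r^f_{max}$. Part (a) therefore shows that its stated cost $O(L/r^f_{max})$ does not hold in general. On regular sets, the proof in [10] is valid once its $O(1)$ is replaced by the bound of Theorem 2.

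For $k=b=5$ and $\alpha=0.99$, we have $\kappa=0.0882\ldots$, which gives the last column of Table 1.

## 7 CONCLUSION

On a fixed manifold of dimension $d\ge2$, the total MR score is $O(k(1-\alpha)^{-d/4})$, however the points are placed and whichever monotone kernel is used. The exponent is optimal. For $k=5$ and $\alpha=0.99$, this makes deterministic score computation on a manifold polynomially faster than any probe algorithm can be on general data.

The results are worst-case and asymptotic, and we report no experiments. The constant $C_d$ in our proof is $d^{O(d)}$, so the upper bound is informative mainly for small $d$. It also requires the points to lie on the regular set. We leave open the case of points near a manifold, and the optimal dependence on $k$.
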